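# The Value of Money in Assignment Markets, Measured in Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much welfare is lost when unit-demand agents are assigned to heterogeneous services without monetary transfers. Utilities are private and are drawn independently across agents from known continuous priors with finite means. The benchmark is the full-information first best. In a large market with multinomial-logit priors of scale β, competitive equilibrium with equal incomes matches any target assignment probabilities and loses at most β ln 2 per agent. This is the value of one bit of information, and no incentive-compatible mechanism has a better worst case. The worst case for ordinal mechanisms is β times the logarithm of the number of services. For a general prior we define the value of a bit and show that the worst-case loss lies between one and two bits. We then remove the large-market assumption. In every finite market, a strategy-proof mechanism respects all capacities, matches any feasible assignment probabilities exactly, and costs each agent at most ten bits in expectation, or β(1 + ln 2) under logit priors. With finite variances and sample access, approximate versions of the mechanisms run in polynomial time.

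*Keywords:* market design; priors; assignment; pseudo-markets; logit choice; permanents

## 1. Introduction

A school district that could charge for seats would post market-clearing prices and reach the assignment that maximizes welfare. Districts do not charge. Neither do the offices that assign dormitory rooms, public housing or internships. This paper asks how much they must lose as a result.

Ashlagi and Shi (2016) set up this problem for a planner who has priors over utilities and a public objective. In a continuum market, they show that under a support condition every *valid* cardinal mechanism, meaning one that is incentive compatible and Pareto efficient within each observable type, is a competitive equilibrium with equal incomes (CEEI). They compute the optimal ordinal mechanism for logit priors, and they convert it into a finite-market mechanism that they evaluate by simulation. They leave open the computation of the optimal cardinal mechanism. Their analysis also does not say how far any of these mechanisms is from the first best, or what can be guaranteed in a market of a given size.

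We compare mechanisms directly with the first best. The natural unit of loss is the *value of a bit*, b(F). For a prior F, this is the most that an agent gains from choosing between two price lists that are equally attractive ex ante. It does not depend on mean utilities. It equals β ln 2 for logit priors of scale β. For nested logit, probit and independent log-concave shocks, it is bounded by a constant times the scale of the shocks, however many services there are.

Table 1 summarizes the results. Each entry is the loss in expected utility per agent, in the worst case over mean utilities and target assignment probabilities. Priors are known, continuous, integrable and independent across agents, and S is the set of services.

**Table 1. Worst-case loss relative to the first best**

| Mechanisms | Logit prior | Any prior F |
|---|---|---|
| Ordinal, large market | exactly β ln \|S\| | |
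| Cardinal, large market | exactly β ln 2 | between b(F) and 2b(F) |
| Cardinal and strategy-proof, any finite market | at most β(1 + ln 2) | at most 10 b(F) |

The upper bounds hold for each agent, and the mechanisms reproduce the first-best assignment probabilities exactly. The bounds therefore apply to max-min welfare as well as to average welfare, and they accommodate constraints such as a budget on expected busing.

Two ideas drive the results. The first is that a budget in artificial currency restricts an agent's lottery in only one direction. She can take her favorite expensive service and her favorite cheap service, but she cannot choose how to weight them. This costs her about one binary decision.

The second idea handles finite markets. We serve agents one at a time and offer each a budget set, priced so that the final assignment has a prescribed joint distribution. An agent then suffers only to the extent that earlier assignments reveal information about her own. We show that the distribution and the order can always be chosen so that this information is at most one nat for every agent. The proof uses the stable-polynomial form of the van der Waerden permanent inequality.

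### 1.1. Related Literature

The first related strand is optimal allocation without money. Hylland and Zeckhauser (1979) introduce the pseudo-market. Miralles (2012) solves the case of two goods. Shi (2022) develops the optimization of priority-based ordinal mechanisms. Tokarski (2026) characterizes when CEEI is optimal in a model with scarce supply and shows that it can be suboptimal. Our results bound the suboptimality of CEEI for every prior in our model.

The second strand studies approximation. Abebe et al. (2020) give a truthful cardinal mechanism that approximates the Nash bargaining solution within a factor that grows with the market. Che and Tercieux (2018) show that Pareto-efficient mechanisms approach the utilitarian bound in large markets with bounded shocks. Noda and Okada (2024) solve symmetric markets with money burning under a log-concavity condition. Closest in spirit is Cai, Li and Wu (2026). For independent item signals, they show that the better of artificial currency and money burning is a constant-factor approximation to optimal consumer surplus, with currency capturing the stable part of utility. Our guarantees are additive and are measured against the first best. They use no money burning and allow any correlation across services.

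The third strand uses budgets to link decisions (Jackson and Sonnenschein 2007, Gorokh et al. 2021). The observation that a half-space constraint sacrifices only one dimension of private information comes from the theory of delegation (Frankel 2014, 2016). There the agent faces many decisions. Here she receives one service, and we find the cost of the lost dimension. Hashimoto (2018) implements pseudo-markets sequentially with guarantees in the large-market limit, whereas our guarantees hold at every market size.

In terms of techniques, the first-best value is the generalized entropy of Galichon and Salanié (2022). Maximum-entropy rounding of matchings is due to Asadpour and Saberi (2010). Our information bound combines the inequality of Gurvits (2008) with a use of Jensen's inequality from Anari, Oveis Gharan and Vinzant (2018). Bounding a selection gain by mutual information follows Russo and Zou (2016), and our price adjustment is an instance of approachability (Blackwell 1956).

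## 2. The Large-Market Environment

There are finitely many publicly observed types, each with a continuum of agents, and a finite set S of at least two services. Each agent receives one service, which may be an outside option. Let Δ be the set of lotteries over S, and let Δ(S′) be those supported on S′ ⊆ S.

An agent's utility vector $u\in\mathbb R^S$ is drawn from the prior F of her type. Throughout, priors have finite means and are *continuous*: $\Pr(d\cdot u=t)=0$ for every real t and every vector d that is not constant. We write $\operatorname{osc}(u)=\max_s u_s-\min_s u_s$.

An *allocation rule* is a measurable map $x:\mathbb R^S\to\Delta$. Its *quota* is $\mathbb E\,x(u)$. We use the following terms.

- The rule is *incentive compatible* if $u\cdot x(u)\ge u\cdot x(u')$ for all u, u′.
- It is *valid* if, in addition, no rule with the same quota Pareto dominates it.
- It is a *CEEI* if x(u) maximizes $u\cdot y$ over a budget set $\{y\in\Delta(S'):c\cdot y\le B\}$. Shifting and rescaling c gives the usual form, with positive prices and a unit budget.

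### 2.1. The First Best

The first-best value of a quota q is
$$V(q)=\sup\{\mathbb E\,u\cdot x(u):\ \mathbb E\,x(u)=q\},$$
with no incentive constraint. The function V is concave. The *loss* of a rule x with quota q is $V(q)-\mathbb E\,u\cdot x(u)$.

A *price list* is a vector $a\in(\mathbb R\cup\{\infty\})^S$ with some finite entry. Let $M_a(u)=\max_s(u_s-a_s)$. If a is finite on the support $S_q$ of q, then
$$V(q)\le \mathbb E M_a+a\cdot q. \tag{1}$$
Equality holds for some list that is finite exactly on $S_q$ (see Appendix A.1). A planner who could use money would attain V(q) by charging that list.

### 2.2. The Value of a Bit

**Definition 1.** The *value of a bit* under F is
$$b(F)=\sup\ \mathbb E\max(M_a,M_{a'})=\tfrac12\sup\ \mathbb E\,|M_a-M_{a'}|,$$
where the suprema are over pairs of price lists with $\mathbb EM_a=\mathbb EM_{a'}=0$.

This number is finite, and it is unchanged if F is translated. A prior is *logit with scale β* if $u_s=\bar u_s+\beta\xi_s$, where the $\xi_s$ are independent standard Gumbel variables. Let γ be Euler's constant and let H denote entropy in nats.

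**Proposition 1.**

(a) *For a logit prior, $V(q)=\bar u\cdot q+\beta\gamma+\beta H(q)$ and $b=\beta\ln2$. For a nested logit prior with top-level scale β, $b\le\beta\ln 2$.*

(b) *For a Gaussian prior with $\operatorname{Var}(u_s-u_{s'})\le d^2$ for all s, s′, we have $b\le d/2$.*

(c) *If the $u_s$ are independent and log-concave with variances at most $d^2$, then $b\le\sqrt6\,d$.*

(d) *The value of a bit is subadditive over independent sums. In particular, (a) and (b) bound it for mixed logit with normal coefficients.*

## 3. Cardinal Mechanisms

### 3.1. The Loss of CEEI

Let $\ell(F)=\beta\ln 2$ if F is logit with scale β, and let $\ell(F)=2b(F)$ otherwise.

**Theorem 1.** *For every prior F and quota q, there is a valid CEEI rule with quota q and loss at most $\ell(F)$.*

The main step is that *every* budget hyperplane through q leaves the agent within $\ell(F)$ of V(q). Call a service expensive if its price exceeds the cost of q, and cheap otherwise. Convert artificial prices into utility at the exchange rate that makes the two groups equally attractive ex ante. Net of these prices, the first best yields at most the better of the agent's two favorites. The agent can afford a mixture of the two, which yields at least the worse. The expected difference is at most 2b(F). For logit priors, an exact calculation replaces this bound by β times the entropy of a biased coin. All proofs are in Appendix A.

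Theorem 1 separates the planner's problem into two parts. She chooses quotas as if she had full information, and she runs a pseudo-market within each type.

**Corollary 1.** *Let the objective W(q, v) depend on the types' quotas q and expected utilities v. Suppose that it is nondecreasing in v and that $W(q,v-\delta\mathbf 1)\ge W(q,v)-\delta$ for all δ ≥ 0. Then for every mechanism, incentive compatible or not, there is a valid mechanism with the same quotas whose objective is lower by at most $\max_t\ell(F_t)$.*

This covers the objective of Ashlagi and Shi: a convex combination of average and max-min welfare, subject to capacity and busing constraints. For logit priors, Proposition 1(a) makes the choice of first-best quotas an explicit convex program with one variable per type and service.

### 3.2. One Bit Is Necessary

**Theorem 2.** *For every prior F and ε > 0, there are a translate of F and a quota q under which every incentive-compatible rule with quota q has loss at least $b(F)-\varepsilon$.*

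The construction divides the services into two tiers and makes one tier far better on average. Incentive compatibility then forces nearly all agents to have nearly the same chance of the better tier.

Theorems 1 and 2 determine the worst-case value of money within a factor of two for every distribution of shocks. For logit priors they determine it exactly, and CEEI is worst-case optimal among all incentive-compatible rules.

## 4. Ordinal Mechanisms

A rule is *ordinal* if it depends on u only through the ranking of services. Under a logit prior, the constant rule x = q has loss $\beta H(q)\le\beta\ln|S|$. In the worst case, asking for rankings does not improve on this.

**Proposition 2.** *For every β, S and ε > 0, there is a logit prior with scale β under which every ordinal rule with the uniform quota has loss at least $\beta\ln|S|-\varepsilon$.*

The reason is familiar from Abdulkadiroğlu, Che and Yasuda (2011): when mean utilities are far apart, almost everyone submits the same ranking. Ashlagi and Shi (2016) and Pycia (2014) obtain large gaps between cardinal and ordinal mechanisms from specially constructed preferences. Proposition 2 and Theorem 1 show that the gap is unbounded within the logit model itself.

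## 5. Finite Markets

### 5.1. Finite-Market Formulation

There are n agents, whose utility vectors are independent with priors $F_1,\dots,F_n$. Service s has integer capacity $m_s\ge1$. A matrix q with rows $q_i\in\Delta$ is *feasible* if $\sum_iq_{is}\le m_s$ for all s. Any mechanism that respects capacities has a feasible matrix of assignment probabilities. It gives agent i expected utility at most $V_i(q_i)$ before payments, even if it uses money or observes all utilities.

A mechanism is *strategy-proof* if truthful reporting maximizes each agent's expected utility whatever the others report.

**Theorem 3.** *For every feasible q there is a strategy-proof mechanism without money that respects capacities at every report profile and, under truthful reporting, has the following properties.*

(a) *Agent i receives service s with probability exactly $q_{is}$.*

(b) *Agent i has expected utility at least $V_i(q_i)-10\,b(F_i)$. If $F_i$ is logit with scale $\beta_i$, she has at least $V_i(q_i)-\beta_i(1+\ln2)$.*

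(c) *If all priors are logit with scale β, the average loss is at most*
$$\beta\Big(\ln2+\frac1n\sum_s\big(1+\tfrac12\ln m_s\big)\Big).$$

Every agent may have her own prior, and every capacity may be one. Part (c) recovers the sharp large-market constant when capacities are large.

### 5.2. The Mechanism

For a random assignment σ and a set A of agents, the *total correlation*
$$C(\sigma_A)=\sum_{i\in A}H(\sigma_i)-H(\sigma_A)$$
measures how far their assignments are from independent. For an order π of the agents, let $I_i(\pi)$ be the mutual information between $\sigma_i$ and the assignments of the agents who precede i.

**Proposition 3.** *For every feasible q there is a random assignment σ that respects capacities, has marginals q, and satisfies $C(\sigma_A)\le|A|$ for every A and $C(\sigma)\le\sum_s(1+\frac12\ln m_s)$. Moreover, there is a random order π, independent of σ, with $\mathbb E\,I_i(\pi)\le1$ for every i.*

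Let μ be the law of this σ. The mechanism is as follows.

*Step 1.* Draw the order π.

*Step 2.* At agent i's turn, let $r_i$ be the law of $\sigma_i$ under μ, conditional on the assignments already made.

*Step 3.* Offer her the budget set that Theorem 1 provides for prior $F_i$ and quota $r_i$. Give her the lottery in this set that is best for her report.

*Step 4.* Draw her service from that lottery, and move to the next agent.

Each agent has two sources of loss. She faces a budget in place of money prices, which Theorem 1 controls. She also faces the random quota $r_i$ in place of its mean $q_i$, which Proposition 3 controls.

### 5.3. Computation

Theorem 1 obtains prices from a fixed point. This can be avoided by randomizing over budget sets, with each price vector equal to the cumulative excess demand of simulated agents. We count arithmetic operations and samples.

**Theorem 4.** *Suppose that each prior can be sampled and satisfies $\mathbb E\operatorname{osc}(u)^2\le R^2$. Let ε > 0.*

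(a) *Given a quota q, one can run, in time polynomial in |S| and 1/ε, a randomized incentive-compatible rule with quota exactly q and loss at most $\ell(F)+\varepsilon R$.*

(b) *Given a feasible matrix q, one can run, in time polynomial in n, |S| and 1/ε, a strategy-proof mechanism that always respects capacities, has assignment probabilities within ε of q, and meets the bounds of Theorem 3(b) up to an additional εR.*

The rule in (a) need not be Pareto efficient within type. Combined with the convex program after Corollary 1, it approximates the optimal large-market cardinal mechanism for logit priors to within $\beta\ln2+\varepsilon R$.

## 6. Discussion

Under logit priors, the whole gain from tailoring assignments to individual tastes can be as large as β ln |S| per agent. Ordinal mechanisms may capture almost none of it. Artificial currency captures all but a constant multiple of β, in a market of any size.

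These are worst-case statements. With the estimates of Ashlagi and Shi for Boston (β = 1.88 miles and 77 schools), the large-market bounds are 1.3 miles for CEEI and 8.2 miles for ordinal mechanisms. They do not tell us which would perform better on the Boston data.

Several questions remain. We approximate the optimal cardinal mechanism but do not compute it exactly. We do not know the best constants in Theorem 3. The finite-market mechanism requires a known population with independent utilities, its welfare guarantee is ex ante, and it need not be Pareto efficient.

## Appendix A. Omitted Proofs

### A.1. Duality and the Value of a Bit

**Equality in (1).** The quota q lies in the relative interior of $\Delta(S_q)$, so the concave function V has a supergradient a there. Set $a_s=\infty$ outside $S_q$. Let y be the quota of the rule that picks the maximizer in $M_a$. Then $\mathbb EM_a\le V(y)-a\cdot y\le V(q)-a\cdot q$. □

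**Proof of Proposition 1.** (a) For a logit prior,
$$\mathbb EM_a=\beta\gamma+\beta\ln\sum_se^{(\bar u_s-a_s)/\beta},$$
and each service is the maximizer with probability proportional to its term. The list $a_s=\bar u_s-\beta\ln q_s$ has choice probabilities q, so it gives equality in (1) and the formula for V.

Next, $\max(M_a,M_{a'})=M_{\min(a,a')}$. The sum for $\min(a,a')$ is at most the sum for a plus the sum for a′, with equality when the two lists are finite on disjoint sets. Hence $b=\beta\ln 2$. For nested logit, the sum is replaced by a monotone norm of the same terms, and the inequality still holds.

(b), (c) The function $D=M_a-M_{a'}$ is Lipschitz, and its gradient has the form $e_s-e_{s'}$ almost everywhere. The Gaussian Poincaré inequality gives $\operatorname{Var}D\le d^2$. A log-concave law on the line with variance at most $d^2$ has Poincaré constant at most $12d^2$ (Bobkov 1999). This bound passes to products, giving $\operatorname{Var}D\le24d^2$. In both cases use $\mathbb E|D|\le(\operatorname{Var}D)^{1/2}$.

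(d) Let u = v + w with v and w independent, and let $\mathbb ED=0$. Conditioning on v only shifts the two lists, so $\mathbb E|D-\mathbb E[D\mid v]|\le2b(w)$. Independence gives $\mathbb E[D\mid v]=\mathbb E\big[D-\mathbb E[D\mid w]\ \big|\ v\big]$. By Jensen's inequality, $\mathbb E|\mathbb E[D\mid v]|\le2b(v)$. Add the two bounds. □

### A.2. The Loss of CEEI

**Proof of Theorem 1.** We use one lemma, which is proved afterward.

**Lemma 1.** *For every $q\in\Delta$ and $c\in\mathbb R^{S_q}$, the function $\varphi(u)=\max\{u\cdot y:\ y\in\Delta(S_q),\ c\cdot y=c\cdot q\}$ satisfies $\mathbb E\varphi\ge V(q)-\ell(F)$.*

The theorem is trivial if $|S_q|=1$. Otherwise let c range over the Euclidean unit ball of $\{c\in\mathbb R^{S_q}:\sum_sc_s=0\}$. Following Bergstrom (1976), define
$$X(c)=\{y\in\Delta(S_q):\ c\cdot(y-q)\le1-\|c\|\}.$$
Some lottery satisfies the inequality strictly: q does if ‖c‖ < 1, and a cheapest service does if ‖c‖ = 1. Hence X(c) varies continuously with c.

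Each X(c) is a polytope, so continuity of F makes the maximizer $x_c(u)$ of $u\cdot y$ over X(c) almost surely unique. By the maximum theorem and dominated convergence, $z(c)=\mathbb E\,x_c(u)-q$ is continuous.

By Brouwer's theorem, some c equals the projection of c + z(c) onto the ball. If $z(c)\neq0$, then ‖c‖ = 1 and z(c) is a positive multiple of c. But the budget constraint then gives $c\cdot z(c)\le0$, a contradiction. So $x_c$ has quota q.

The rule $x_c$ is a CEEI and hence incentive compatible. Suppose that x′ has quota q and is weakly preferred by all agents. Almost surely x′(u) lies in $\Delta(S_q)$. By uniqueness of the maximizer, almost surely either $x'(u)=x_c(u)$ or $c\cdot x'(u)>c\cdot x_c(u)$. The two rules have the same expected cost, so they agree almost surely. Thus $x_c$ is valid.

Finally, X(c) contains every $y\in\Delta(S_q)$ with $c\cdot y=c\cdot q$, so Lemma 1 bounds the loss. □

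**Proof of Lemma 1.** Discard the services outside $S_q$, and subtract a constant from c so that $c\cdot q=0$. If c = 0, then $\varphi=\max_su_s$ and the claim is clear. Otherwise c has entries of both signs. For real λ, put
$$A_\lambda=\max_{s:\,c_s>0}(u_s-\lambda c_s),\qquad B_\lambda=\max_{s:\,c_s\le0}(u_s-\lambda c_s),\qquad f(\lambda)=\max(A_\lambda,B_\lambda).$$
By (1), $V(q)\le\mathbb Ef(\lambda)$ for every λ.

*General priors.* Some mixture of the maximizers in $A_\lambda$ and $B_\lambda$ has cost zero. Therefore $\varphi\ge\min(A_\lambda,B_\lambda)$. The continuous function $\mathbb EA_\lambda-\mathbb EB_\lambda$ tends to +∞ as λ → −∞ and to −∞ as λ → +∞. At a zero of this function,
$$V(q)-\mathbb E\varphi\le\mathbb E|A_\lambda-B_\lambda|\le2b(F).$$

*Logit priors.* Rescale so that β = 1. Let
$$Z_+(\lambda)=\sum_{c_s>0}e^{\bar u_s-\lambda c_s},\qquad Z_-(\lambda)=\sum_{c_s\le0}e^{\bar u_s-\lambda c_s},\qquad Z=Z_++Z_-.$$
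The function Z has a minimizer. Adding multiples of c and of $\mathbf 1$ to $\bar u$ does not change $V(q)-\mathbb E\varphi$, so we may assume that Z′(0) = 0 and Z(0) = 1. Write $g=Z_+(0)\in(0,1)$.

Linear programming duality gives $\varphi=\min_\lambda f(\lambda)$. The function f is convex, with slope $-c_{s(\lambda)}$, where s(λ) is the maximizing service. Hence
$$f(0)-\varphi=\int_0^\infty\max(c_{s(\lambda)},0)\,d\lambda+\int_{-\infty}^0\max(-c_{s(\lambda)},0)\,d\lambda .$$
Since s(λ) = s with probability $e^{\bar u_s-\lambda c_s}/Z(\lambda)$, taking expectations yields
$$V(q)-\mathbb E\varphi\le\int_0^\infty\frac{-Z_+'}{Z}\,d\lambda+\int_{-\infty}^0\frac{Z_-'}{Z}\,d\lambda. \tag{2}$$

The function $g\ln Z_++(1-g)\ln Z_-$ is convex, and its derivative at zero is Z′(0) = 0. Thus for every λ,
$$Z_+^{\,g}\,Z_-^{\,1-g}\ge g^g(1-g)^{1-g}. \tag{3}$$
In the first integral of (2), substitute $Z_+=g\rho^{1-g}$, so that ρ decreases from 1 to 0. By (3), $Z_-\ge(1-g)\rho^{-g}$. The integral is therefore at most
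$$\int_0^1\frac{g(1-g)\rho^{-g}}{g\rho^{1-g}+(1-g)\rho^{-g}}\,d\rho=\int_0^1\frac{g(1-g)}{g\rho+1-g}\,d\rho=-(1-g)\ln(1-g).$$
In the second integral, substitute $Z_-=(1-g)\rho^{g}$. Now ρ ranges over a subinterval of (0, 1], and (3) gives $Z_+\ge g\rho^{-(1-g)}$. The same calculation bounds this integral by $-g\ln g$. The two bounds add up to a binary entropy, which is at most ln 2. □

Corollary 1 follows by applying Theorem 1 to each type.

### A.3. Lower Bounds

**Proof of Theorem 2.** We may assume ε < b(F). Choose lists with $\mathbb EM_a=\mathbb EM_{a'}=0$ and $\mathbb E\max(M_a,M_{a'})\ge b(F)-\varepsilon/2>0$. Let
$$S_1=\{s:a_s\le a'_s,\ a_s<\infty\},\qquad S_2=\{s:a'_s<a_s\}.$$
Both sets are nonempty, since otherwise $\max(M_a,M_{a'})$ would have mean zero.

Restrict a to $S_1$ and a′ to $S_2$. This leaves the overall maximum unchanged and makes the means of the two separate maxima nonpositive. Now lower each restricted list by a constant to restore mean zero. We obtain one list p, finite on $S_1\cup S_2$, such that
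$$A=\max_{S_1}(u_s-p_s),\qquad B=\max_{S_2}(u_s-p_s)$$
satisfy $\mathbb EA=\mathbb EB=0$ and $\mathbb E\max(A,B)\ge b(F)-\varepsilon/2$. Let q be the law of the maximizer in $M_p$. Then $V(q)-p\cdot q=\mathbb E\max(A,B)$.

Translate F by adding K to the utility of every service in $S_2$. This adds the same constant to V(q) and to the expected utility of every rule with quota q. Take an incentive-compatible rule with quota q. For u drawn from F, let h(u) be the probability of $S_2$ that the rule gives the translated type, and let $\bar h=\mathbb Eh$. The loss is at least
$$\mathbb E\max(A,B)-\mathbb E[(1-h)A+hB]=\mathbb E\max(A,B)-\mathbb E[(h-\bar h)(B-A)].$$

Incentive compatibility gives $K(h(u')-h(u))\le\operatorname{osc}(u)$ for all u, u′. Averaging over u′ gives $\bar h-h(u)\le\operatorname{osc}(u)/K$. Since $h-\bar h$ has mean zero, $\mathbb E|h-\bar h|\le2\,\mathbb E\operatorname{osc}(u)/K$. For every L > 0, therefore,
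$$\mathbb E[(h-\bar h)(B-A)]\le\frac{2L\,\mathbb E\operatorname{osc}(u)}{K}+\mathbb E\big[|B-A|\,\mathbf 1\{|B-A|>L\}\big].$$
Choose L and then K so that the right side is at most ε/2. These choices do not depend on the rule. □

**Proof of Proposition 2.** Number the services and let $\bar u_s=Ks$. Let G be the event that u ranks the services as $\bar u$ does. Then Pr(G) → 1 as K → ∞. An ordinal rule equals some fixed lottery on G, so
$$\mathbb E\,\xi\cdot x\le\gamma+\mathbb E[\operatorname{osc}(\xi)\mathbf 1_{G^c}]=\gamma+o(1),$$
uniformly over rules. Compare with $V(q)=\bar u\cdot q+\beta\gamma+\beta\ln|S|$. □

### A.4. Assignments That Reveal Little Information

**Proof of Proposition 3.** We use the following lemma, proved afterward.

**Lemma 2.** *Let w be a nonnegative N × N matrix with $\operatorname{per}w>0$. Draw a permutation τ with probability $\prod_iw_{i\tau_i}/\operatorname{per}w$. For every set A of k ≥ 1 rows, $C(\tau_A)\le\ln(k^k/k!)\le k$.*

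Let $N=\sum_sm_s$. Add N − n dummy agents whose quotas share the unused capacity equally. Let Ω be the set of assignments that fill every capacity exactly and use only pairs with $q_{is}>0$. Regard them as 0–1 matrices.

By integrality of the transportation polytope, the convex hull of Ω consists of all fractional assignments that fill the capacities and use only those pairs. Thus q is in its relative interior. Every relative interior point is the mean of a member of the associated exponential family (Wainwright and Jordan 2008). So for some θ, the law
$$\mu^\theta(\sigma)\propto\exp\Big(\sum_i\theta_{i\sigma_i}\Big),\qquad\sigma\in\Omega,$$
has marginals q. Draw σ from this law.

Split each service into seats, and seat its agents uniformly at random. The resulting permutation τ has the form in Lemma 2, with $w_{ij}=e^{\theta_{is}}$ if seat j belongs to s and $q_{is}>0$, and $w_{ij}=0$ otherwise. Total correlation is the relative entropy between a joint law and the product of its marginals. It cannot increase when we forget seats or agents. Hence $C(\sigma_A)\le C(\tau_A)\le|A|$.

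For all N agents together, uniform seating gives
$$C(\tau)=C(\sigma)+\sum_s(m_s\ln m_s-\ln m_s!).$$
Since $C(\tau)\le N$ and $m!\le e\,m^{m+1/2}e^{-m}$, we obtain $C(\sigma)\le\sum_s(1+\frac12\ln m_s)$. Now discard the dummy agents.

It remains to find the order. Given nonnegative weights on the agents that sum to one, let π list the agents by decreasing weight, $\omega_1\ge\dots\ge\omega_n$, and put $\omega_{n+1}=0$. By the chain rule, the sum of $I_i(\pi)$ over the first k agents is their total correlation, which is at most k. Summation by parts gives
$$\sum_i\omega_iI_i(\pi)\le\sum_k(\omega_k-\omega_{k+1})\,k=1.$$
By the minimax theorem, some random order has $\mathbb E\,I_i(\pi)\le1$ for all i. □

**Proof of Lemma 2.** A real polynomial is *stable* if it does not vanish when all its variables have positive imaginary part. We use three published facts.

1. Differentiating a stable polynomial in a nonnegative direction, or setting a variable to zero, gives a stable polynomial or zero (see Wagner 2011).
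2. If g is stable and homogeneous with nonnegative coefficients, then ln g is concave on the nonnegative orthant (Gårding 1959).
3. If p is stable and homogeneous of degree k in k variables, with nonnegative coefficients, then the coefficient of $y_1\cdots y_k$ is at least $(k!/k^k)\inf_{y>0}p(y)/\prod_iy_i$ (Gurvits 2008).

Let $Q_{ij}=\Pr(\tau_i=j)$. Set $w_{ij}=0$ wherever $Q_{ij}=0$; this changes neither per w nor the law of τ. Define
$$g(z)=\prod_{i\notin A}\Big(\sum_jw_{ij}\frac{\partial}{\partial z_j}\Big)\,z_1\cdots z_N=\sum_{|J|=k}\operatorname{per}w[A^c,J^c]\prod_{j\in J}z_j,$$
and let $p(y)=g\big(\sum_{i\in A}y_iw_i\big)$, where $w_i$ is row i. By the Laplace expansion, the coefficient of $\prod_{i\in A}y_i$ in p is per w. In particular, g and p are nonzero.

By Fact 1, g is stable. So is p: when all $y_i$ have positive imaginary part, each argument of g either has positive imaginary part or is identically zero.

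Fix y > 0 and consider the random point
$$z^\tau=\sum_{i\in A}y_i\,\frac{w_{i\tau_i}}{Q_{i\tau_i}}\,e_{\tau_i}.$$
Its mean is $\sum_{i\in A}y_iw_i$. It has exactly k nonzero coordinates, so only one monomial of g survives at this point. Writing ν for the law of $\tau_A$,
$$g(z^\tau)=\operatorname{per}w[A^c,\tau(A)^c]\prod_{i\in A}\frac{y_iw_{i\tau_i}}{Q_{i\tau_i}}=\operatorname{per}w\cdot\frac{\nu(\tau_A)}{\prod_{i\in A}Q_{i\tau_i}}\cdot\prod_{i\in A}y_i .$$
By Fact 2 and Jensen's inequality,
$$\ln p(y)\ge\mathbb E\ln g(z^\tau)=\ln\operatorname{per}w+C(\tau_A)+\sum_{i\in A}\ln y_i.$$
Fact 3 now gives $\operatorname{per}w\ge(k!/k^k)\,e^{C(\tau_A)}\operatorname{per}w$, which is the claim. □

### A.5. The Finite-Market Guarantee

**Proof of Theorem 3.** The next lemma converts information into utility. Here KL denotes relative entropy in nats.

**Lemma 3.** *Let r be a random quota with finitely many values and mean q. Let $I=\mathbb E\,\mathrm{KL}(r\,\|\,q)$ and $J=I/\ln2$. Then*
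$$V(q)-\mathbb EV(r)\le b(F)\,\big(J+\log_2(J+1)+5\big).$$
*For a logit prior with scale β, the left side equals βI.*

Consider the mechanism of §5.2. Whatever she reports, agent i receives a service in the support of $r_i$. Every history therefore has positive probability under μ, and capacities are respected. Her budget set does not depend on her report, and a truthful report selects her best lottery in it. Hence the mechanism is strategy-proof.

Under truthful reporting, $u_i$ is independent of the order and of the history before her turn. Conditional on these, Theorem 1 shows that her service has law $r_i$ and that her expected utility is at least $V_i(r_i)-\ell(F_i)$. By induction on the turns, the assignment has law μ for each order. This proves (a).

It follows that $\mathbb E\,r_i=q_i$ and $\mathbb E\,\mathrm{KL}(r_i\|q_i)=\mathbb E\,I_i(\pi)\le1$. For a logit prior, Lemma 3 bounds her total loss by $\beta_i(\ln2+\mathbb E\,I_i(\pi))$. For any prior, $J\le1/\ln2$ gives $J+\log_2(J+1)+5<7.8$, and $\ell(F_i)\le2b(F_i)$. This proves (b).

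Part (c) follows from Proposition 3, because $\sum_iI_i(\pi)=C(\sigma)$ for every order. □

**Proof of Lemma 3.** The logit case follows from Proposition 1(a), since $H(q)-\mathbb EH(r)=I$.

In general, let $r^k$ denote the values of r. For each k, take a list $a^k$ that gives equality in (1) for $r^k$, and set $G_k=M_{a^k}-\mathbb EM_{a^k}$. Write b = b(F).

We first claim that for any binary prefix code on a set of indices, with word lengths $l_k$,
$$\mathbb E\max_k\big(G_k(u)-b\,l_k\big)\le0. \tag{4}$$
Functions of the form $M_a$ are closed under maxima and under adding constants. If M and M′ are of this form and have nonpositive means, then so does $\max(M,M')-b$, by Definition 1. Induction from the leaves of the code tree to its root proves (4).

Let κ be the random index of r, and draw s from $r^\kappa$. Then s has law q, and the mutual information between κ and s is J bits. We apply the strong functional representation lemma (Li and El Gamal 2018, Theorem 1). It states that this joint law can be realized with a random variable Y, independent of s, such that κ is a function of (s, Y) and the conditional entropy of κ given Y is at most $J+\log_2(J+1)+4$ bits.

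Take any rule x with quota q. Draw u given s, independently of Y, so that u has law F and s has conditional law x(u). Then Y is independent of u. Since $u_s\le M_{a^\kappa}(u)+a^\kappa_s$ and s has law $r^\kappa$ given κ,
$$\mathbb E\,u\cdot x(u)=\mathbb E\,u_s\le\mathbb E\,G_\kappa(u)+\mathbb EV(r).$$

For each value of Y, use the prefix code with lengths $l_k=\lceil-\log_2\Pr(\kappa=k\mid Y)\rceil$. The law of u given Y is F, so (4) yields $\mathbb E[G_\kappa(u)\mid Y]\le b\,\mathbb E[l_\kappa\mid Y]$. The expected length exceeds the conditional entropy by at most one bit. Hence $\mathbb E\,G_\kappa(u)\le b\,(J+\log_2(J+1)+5)$. Take the supremum over x. □

### A.6. Computation Results

**Proof of Theorem 4.** Subtracting $\min_su_s$ from all utilities changes no choice and no loss. In the estimates below we may therefore assume that $0\le u_s\le\operatorname{osc}(u)$, so that $0\le V\le R$. A service with law y can be changed into one with law y′ by altering it with probability at most $\|y-y'\|_1$. By the Cauchy–Schwarz inequality,
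$$|V(y)-V(y')|\le R\,\|y-y'\|_1^{1/2}. \tag{5}$$

(a) Fix η ∈ (0, 1/4). Obtain q′ from q by deleting the entries below η/|S| and renormalizing. Then $q'\le q/(1-\eta)$ and $\|q-q'\|_1\le2\eta$.

Let $T=\lceil2|S|^2/\eta^4\rceil$ and $c^1=0$. For t = 1, …, T, draw a fresh sample $u^t$, let $x^t$ be its best lottery in
$$X^t=\{y\in\Delta(S_{q'}):\ c^t\cdot(y-q')\le0\},$$
and put $c^{t+1}=c^t+x^t-q'$.

The budget constraint gives $\|c^{t+1}\|^2\le\|c^t\|^2+2$. So the average $\bar x$ of the $x^t$ satisfies $\|\bar x-q'\|\le\sqrt{2/T}\le\eta^2/|S|$. Every positive entry of q′ is at least η/|S|. Hence $\bar x\le(1+\eta)q'$, and so $(1-2\eta)\bar x\le q$.

With probability 1 − 2η, offer the real agent the set $X^t$ for a uniformly random t. Otherwise give her the lottery $(q-(1-2\eta)\bar x)/(2\eta)$. The offer is independent of her report, so the rule is incentive compatible.

Her utility vector and $u^t$ both have law F and are independent of $c^t$. Her expected choice from $X^t$ is therefore $\mathbb E\,x^t$, and the quota is exactly q. By Lemma 1 and (5), her expected utility is at least
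$$(1-2\eta)\big(V(q')-\ell(F)\big)\ge V(q)-\ell(F)-R\big(\sqrt{2\eta}+2\eta\big).$$
Take η of order ε².

(b) We may cap each $m_s$ at n, so $N\le n|S|$. Let η be a sufficiently small inverse polynomial in n, |S| and 1/ε.

Jerrum, Sinclair and Vigoda (2004) give a fully polynomial randomized approximation scheme for the permanent of a nonnegative matrix. By self-reducibility, for polynomially bounded θ we can sample from $\mu^\theta$, conditional on any feasible history, with inverse-polynomial error in total variation. A matching algorithm ensures that every sample is a feasible completion. We make all the estimates below accurate with total failure probability at most η.

*Weights.* Let $\Phi(\theta)=\ln\sum_{\sigma\in\Omega}e^{\theta\cdot\sigma}-\theta\cdot q$. Then $\Phi\ge0$ and $\Phi(0)\le N\ln|S|$. The gradient is $q^\theta-q$, where $q^\theta$ is the mean of $\mu^\theta$. The Hessian is a covariance matrix of norm at most N.

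Run gradient descent from zero with step 1/N, estimating gradients to within η/8. Stop when the estimate has norm at most η/2. Each earlier step lowers Φ by at least $\eta^2/(16N)$. After polynomially many steps we have a polynomially bounded θ with $\|q^\theta-q\|\le\eta$. The proof of Proposition 3 applies to $\mu^\theta$ with its own marginals.

*Order.* Each $I_i(\pi)$ lies in [0, ln |S|] and can be estimated by sampling. Run multiplicative weights on the agents (Arora, Hazan and Kale 2012), answering each weight vector with the decreasing order, as in A.4. After polynomially many rounds, the uniform distribution over the answers has $\mathbb E\,I_i(\pi)\le1+\eta$ for all i.

*Assignment.* At agent i's turn, sample feasible completions of the history, and let $\hat r_i$ be the empirical law of her service. Use enough samples that $\mathbb E\|\hat r_i-r_i\|_1\le\eta$. Apply the rule of part (a) with quota $\hat r_i$ and accuracy η.

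Her service always lies in the support of $\hat r_i$, and her offer does not depend on her report. So feasibility and strategy-proofness hold even if an estimate fails. When the estimates succeed, the assignment has a law within nη of $\mu^\theta$ in total variation.

By (5) and $0\le V_i\le R$, these approximations cost each agent at most $R\sqrt\eta$ times a polynomial in n and |S|. The extra η of information costs at most $\beta_i\eta\le R\eta$ under a logit prior. In general it is absorbed by the gap between 7.8 and 8. Choosing η small enough completes the proof. □
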